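\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rwd}{\mathsf{RWD}}
\newcommand{\evw}{\mathsf{EVW}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\title{Expected Voting Weight with Multiple Proxies:\\ How Accurate Is Random Walk Decay?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every participant in a liquid democracy names one proxy, expected voting weight coincides with Random Walk Decay centrality. This paper determines how much of that identity survives when participants split their weight equally among several proxies and vote directly, independently, with probability $q$. The centrality is always a lower bound. On general networks it can miss almost all of the power: every one of $n$ voters may have centrality $n^{o(1)}$ while one of them has expected weight $n^{1-o(1)}$. If all proxy relations are mutual, the worst-case ratio between the two quantities is $\Theta(q^{-2})$, with no dependence on the size or the degrees of the network. If every voter is named by as many voters as she names, expected weight lies between the centralities with decay factors $1-q$ and $1-cq^3$, for an absolute constant $c>0$, and the cube is optimal. The last result follows from an inequality between the hitting time and the range of a random walk on any Eulerian digraph.
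\end{abstract}

\section{Introduction}

In \emph{liquid democracy} with suspendible delegations, a participant who skips a vote passes her weight to a proxy, who may pass it on in turn. The weight that a participant casts therefore depends on who else turns out. Grossi et al.~\cite{grossi} propose to measure her power by its expectation, the \emph{expected voting weight} (EVW). For networks in which everyone has at most one proxy, they prove that EVW equals the \emph{Random Walk Decay} (RWD) centrality of W\k{a}s et al.~\cite{was}. They also point out that RWD is defined, and efficiently computable, on arbitrary networks.

The same paper contains a rule for distributing weight on arbitrary networks. To evaluate a slate of representatives, it lets the members of the slate absorb all weight that reaches them, while everyone else divides her weight among her proxies. Taking the slate to be the random set of participants who turn out gives EVW a meaning on every network. Both sides of the identity thus extend to multiple proxies, and we ask whether they still agree. \emph{Does Random Walk Decay tell us how many votes a participant can expect to cast?}

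The rule that divides weight among proxies is well established \cite{degrave,utke}, and damping along delegation paths has been used to define voting weights \cite{bersetche,boldi}. Random turnout has been studied with a single default proxy \cite{brill}, and in a model where each delegator picks one neighbor at random and votes caught in cycles are lost \cite{colley}. We know of no comparison between damping and random turnout when weight is divided.

Mathematically, we compare a random walk that is stopped at a constant rate with a walk that is stopped by randomly placed traps. The second process is the trapping model of Rosenstock~\cite{rosenstock}. On the lattice $\mathbb{Z}^d$ much is known about its survival probability \cite{dv}, and about the probability of reaching a distant target in a weak or sparse random potential \cite{kmz,mm}. The closest results we know for arbitrary graphs are due to Barnes and Feige~\cite{bf}, who show that a walk on a connected undirected graph discovers $k$ nodes in expected time $O(k^3)$, and to Boczkowski et al.~\cite{bps}, who extend this bound to Eulerian digraphs. These bounds describe typical walks. A voter's weight, however, may be a sum of very many contributions that each have tiny probability, so we need estimates that remain valid for rare events.

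\smallskip
\textbf{Our Contributions.}
Let $q$ be the probability that a participant votes directly. \emph{First}, we show that RWD never exceeds EVW, and we determine the worst-case gap on general networks: it is polynomial in the number of voters as soon as two proxies are allowed. \emph{Second}, as our main result, we prove that on networks with mutual proxy relations the gap is $O(q^{-2})$, whatever the size and the degrees, and that this order is attained. The proof also gives a bound of the optimal order in $q$ on the weight that a voter can collect per proxy relation. \emph{Finally}, for networks in which in-degrees equal out-degrees, we show that RWD computed for a turnout of order $q^3$ bounds EVW from above, and that no turnout of larger order does so.

\section{Model and Terminology}

A \emph{network} is a directed graph $G=(V,E)$ on $n$ nodes, without loops or parallel edges. Nodes are voters, and an edge $(x,y)$ means that $y$ is a \emph{proxy} of $x$. We write $d(x)$ for the out-degree of $x$. A network is \emph{functional} if all out-degrees are at most one, and \emph{balanced} (Eulerian) if every node has equal in-degree and out-degree. It is \emph{reciprocal} if $(x,y)\in E$ implies $(y,x)\in E$. We view reciprocal networks as undirected graphs and write $x\sim y$ for adjacency. Every reciprocal network is balanced.

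The \emph{random walk} $X_0,X_1,\dots$ moves from a node to one of its proxies, chosen uniformly, and stops at nodes without proxies. We write $\P_v$ and $\E_v$ when $X_0=v$. Given a target voter $u$, let
\[
\tau=\min\{t\ge 0: X_t=u\}
\qquad\text{and}\qquad
R=|\{X_0,\dots,X_{\tau-1}\}|
\]
be the \emph{hitting time} of $u$ and the \emph{range} before it. In expectations of the form $\E_v[\alpha^\tau]$ and $\E_v[\alpha^R]$, walks that never reach $u$ contribute zero. The Random Walk Decay centrality with decay factor $\alpha\in(0,1)$ is
\[
\rwd_\alpha(u)=\sum_{v\in V}\E_v[\alpha^\tau].
\]

Every voter starts with one unit of weight. The members of a set $S$ of \emph{casting voters} keep all weight that reaches them. Everyone else forwards her own and all incoming weight in equal parts to her proxies. A casting voter $u$ ends up with
\[
w_S(u)=\sum_{v\in V}\P_v(\text{the walk visits } S \text{, and does so first at } u).
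\]
This is the score by which the rule \textsc{MaxMinAbsorb} of \cite{grossi} evaluates a member $u$ of a slate $S$. Fix a delegation probability $p\in(0,1)$, and call $q=1-p$ the \emph{turnout}. The expected voting weight of $u$ is
\[
\evw_p(u)=\E[w_S(u)],
\]
where $S$ contains $u$, and contains every other voter independently with probability $q$. On functional networks this is the metric of \cite{grossi}. We have not optimized any of the constants below. All proofs are in the appendix.

\section{The Two Metrics on General Networks}

Whether a voter turns out is decided once per issue. If a share of a vote passes through her and later comes back, she forwards it again. RWD discounts the share at both visits, and this is the only difference between the two metrics.

\begin{theorem}\label{thm:range}
For every network, voter $u$ and $p\in(0,1)$, it holds that $\evw_p(u)=\sum_{v\in V}\E_v[p^R]\ge\rwd_p(u)$. The two metrics are equal if and only if $u$ cannot be reached from any directed cycle that avoids $u$.
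\end{theorem}

Equality thus holds on acyclic networks, and on functional ones, as shown in \cite{grossi}. It already fails for three voters who all name each other: at $p=1/2$, each has centrality $5/3$ and expected weight $7/4$.

The discrepancy becomes large when a small group circulates weight for a long time before releasing it. With sizable probability nobody in the group votes, and then all the weight passes through, whereas RWD discounts nearly all of it. Chaining such groups hides a concentration of power from the centrality altogether.

\begin{theorem}\label{thm:directed}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $p\in(0,1)$ and an integer $\Delta\ge2$, and let $\gamma=\ln\Delta/\ln(\Delta/p)$. The maximum of $\evw_p(u)/\rwd_p(u)$ over networks with $n$ voters and at most $\Delta$ proxies per voter is $\Theta(n^\gamma)$.
\item[(b)] There is a sequence of networks with $n\to\infty$ such that, for all fixed $p,\alpha\in(0,1)$,
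\[
\max_{u}\rwd_\alpha(u)=n^{o(1)}
\qquad\text{and}\qquad
\max_u\evw_p(u)=n^{1-o(1)}.
\]
\end{enumerate}
\end{theorem}

\section{Reciprocal Networks}

In a reciprocal network every edge lies on a cycle, so the two metrics differ unless the component of $u$ is a star centered at $u$. The contribution of a single distant voter can be underestimated by an arbitrarily large factor. For example, on a long path the contribution from distance $j$ is about $e^{-qj}$ under EVW and about $e^{-\sqrt{2q}\,j}$ under RWD, for small $q$. Our main result says that the totals are nevertheless comparable.

\begin{theorem}\label{thm:main}
For every reciprocal network, voter $u$ and $p=1-q\in(0,1)$,
\[
\evw_p(u)\le\frac{12000}{q^2}\,\rwd_p(u)
\qquad\text{and}\qquad
\evw_p(u)\le 1+\frac{16\,d(u)}{q^2}.
\]
\end{theorem}

At any fixed turnout, RWD is therefore a constant-factor approximation of every voter's expected weight on these networks. In particular, the $k$ voters of highest centrality, whom the rule \textsc{TopDecay} of \cite{grossi} selects, have a sum of expected weights within a factor $O(q^{-2})$ of the largest possible sum. The second inequality extends an observation of \cite{grossi} about delegation chains: each relation brings a bounded amount of weight, however large the community behind it.

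The proof exchanges a small part of each voter's chance of turning out for a discount that applies at every visit to her and is inversely proportional to her degree. This exchange can only increase the total. We then follow the walk backwards from $u$. Until the walk has made about $1/q$ repeated visits or has met enough voters of low degree, the two metrics discount it in nearly the same way. The discounted probability of reaching that moment is bounded in terms of RWD itself, and the new discount limits whatever is collected afterwards.

Both inequalities have the right order in $q$, and one network shows this for both.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ such that, for every $q=1-p\le1/4$, some reciprocal network has a voter $u$ with $d(u)=1$, $\rwd_p(u)\le35$ and $\evw_p(u)\ge c/q^2$.
\end{theorem}

For comparison, the average of $\evw_p$ over all voters is at most $1/q$, because at most $n$ votes are cast. The voter in Theorem~\ref{thm:tight} exceeds this by a factor of order $1/q$ through a single relation, while her centrality stays bounded.

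\section{Adjusting the Decay Factor}

A platform that monitors concentration of power may want an upper bound on each voter's weight, and could try to obtain one by running RWD with a larger decay factor. Theorem~\ref{thm:directed}(b) rules this out on general networks, if the factor is to depend on the turnout only. On balanced networks it works, even for the weight that $u$ receives from each individual voter.

\begin{theorem}\label{thm:sandwich}
For every balanced network, all voters $u,v$ and every $\lambda\in(0,1]$,
\begin{equation}\label{eq:laplace}
\E_v\bigl[e^{-600\lambda^{1/3}R}\bigr]\le\E_v\bigl[e^{-\lambda\tau}\bigr].
\end{equation}
Consequently, there is an absolute constant $c>0$ such that, on balanced networks and for every $q\in(0,1)$,
\[
\rwd_{1-q}(u)\le\evw_{1-q}(u)\le\rwd_{1-cq^3}(u).
\]
\end{theorem}

Inequality~\eqref{eq:laplace} has the same cubic relation between time and range as the exploration bounds of \cite{bf,bps}. It has no additive error, so it remains informative when both sides are exponentially small. The cube cannot be improved, even on reciprocal networks and even if a constant factor may be lost.

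\begin{theorem}\label{thm:cube}
There is an absolute constant $c>0$ such that, for all $0<q\le1/2$ and $q^3\le q'\le q$, some reciprocal network has a voter $u$ with $\evw_{1-q}(u)\ge c\sqrt{q'/q^3}\cdot\rwd_{1-q'}(u)$.
\end{theorem}

\section{Conclusions and Discussion}

With multiple proxies, the accuracy of Random Walk Decay depends on the structure of the network. Mutual relations make it correct up to a factor that depends only on the turnout. Balanced relations make it possible to enclose expected voting weight between two centralities. Without such structure, uniformly small centralities do not certify that power is dispersed.

Our results assume independent and identical turnout, and equal splitting among proxies. Our constants are large, so the bounds describe orders of growth and are not yet numerical guarantees for a platform. It remains open whether the first inequality of Theorem~\ref{thm:main} extends to balanced networks. Our proof uses a bound on return probabilities that fails for directed cycles.

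\appendix
\section*{Technical Appendix}

\subsection*{Proof of Theorem~\ref{thm:range}}

Draw the walk independently of $S$. A walk that reaches $u$ enters $S$ first at $u$ exactly when none of the $R$ nodes visited earlier is casting. This has probability $p^R$, which gives the formula. The inequality follows from $R\le\tau$. It is strict exactly when some walk repeats a node before first reaching $u$, that is, when $u$ can be reached from a cycle that avoids $u$. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:directed}}

We start with the upper bound in (a). If a shortest path from $v$ to $u$ has length $j$, then $\E_v[p^R]\le p^j$ and $\E_v[p^\tau]\ge(p/\Delta)^j$. Since $(p/\Delta)^{1-\gamma}=p$, we get $\E_v[p^R]\le\E_v[p^\tau]^{1-\gamma}$. H\"older's inequality and $\rwd_p(u)\ge1$ now give
\[
\evw_p(u)\le n^\gamma\,\rwd_p(u)^{1-\gamma}\le n^\gamma\,\rwd_p(u).
\]

The constructions use a variant of the classical digraph with exponential hitting time. An \emph{$(\ell,\Delta)$-lock} consists of nodes $c_1,\dots,c_\ell$ and $\Delta-1$ \emph{reset} nodes, and has an \emph{exit} $c_{\ell+1}$ outside it. The only proxy of a reset node is $c_1$. The proxies of $c_i$ are $c_{i+1}$ and all reset nodes. A walk from $c_1$ reaches the exit almost surely. It does so by a closed walk at $c_1$ followed by the path $c_1,\dots,c_{\ell+1}$. Hence, with the exit as the target,
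\begin{equation}\label{eq:lock}
\E_{c_1}[\alpha^\tau]\le\frac{(\alpha/\Delta)^\ell}{1-\alpha}.
\end{equation}

For the lower bound in (a), let $n$ be large and take one lock with $\ell=\lceil\ln n/\ln(\Delta/p)\rceil$. Its exit $u$ has no proxies, and the remaining $n-\ell-\Delta$ voters have the single proxy $c_1$. The nodes $c_1,\dots,c_{\ell+1}$ contribute at most $\sum_{j\ge0}p^j=1/q$ to $\rwd_p(u)$. By \eqref{eq:lock}, all other nodes together contribute at most $1/q$. On the other hand, $\evw_p(u)\ge(n-\ell-\Delta)p^{\ell+\Delta}=\Omega(n^\gamma)$.

For (b), let $m\ge2$ and $M=m^{m-1}$. Arrange $(m,m)$-locks as a complete $M$-ary tree of height $m$. The exit of each non-root lock is the node $c_1$ of its parent, and the exit of the root lock is a new node $u$ without proxies. Then $M^m\le n\le4mM^m$, so $\ln n\sim m^2\ln m$. A walk from one of the $M^m$ leaf locks reaches $u$ almost surely, with $R\le2m(m+1)$. Thus $\evw_p(u)\ge M^mp^{2m(m+1)}=n^{1-o(1)}$.

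Define the \emph{inflow} of a lock as the contribution of the voters outside it to $\rwd_\alpha$ of its node $c_1$. Leaf locks have inflow zero. If the children of a lock have inflow $I$, then by \eqref{eq:lock} its own inflow is at most
\[
M\Bigl(\frac{I\,m^{-m}}{1-\alpha}+2m\Bigr)=\frac{I}{m(1-\alpha)}+2m^m.
\]
For $m\ge2/(1-\alpha)$, induction bounds all inflows by $4m^m$. Every node, including $u$, then has centrality at most $4m^m+2m=n^{o(1)}$. \hfill\qed

\subsection*{An Exchange Lemma}

Theorems~\ref{thm:main} and~\ref{thm:sandwich} both trade a charge per visited node for a charge per visit. We do this gradually, by comparing derivatives in the two kinds of parameters, an idea familiar from percolation~\cite{ag}.

Fix $u$ in a balanced network. Only the component of $u$ matters, so we assume that the network is connected, and hence strongly connected, with at least two nodes. For $x\ne u$, let $N_x$ be the number of visits to $x$ before time $\tau$. For nonnegative vectors $b,\mu$ indexed by $V\setminus\{u\}$, put
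\[
Z_v(b,\mu)=\E_v\Bigl[\exp\Bigl(-\sum_x b_x\1[N_x>0]-\sum_x\mu_xN_x\Bigr)\Bigr].
\]

Let $T\subseteq V\setminus\{u\}$ be a set of \emph{traps}, and let $\mu$ be positive. Define
\[
h(x)=\E_x\bigl[e^{-\sum_y\mu_yN_y};\ \text{the walk avoids } T \text{ up to time } \tau\bigr].
\]
If $h(v)>0$, let $\nu_{T,\mu}$ be the law of the walk from $v$ up to time $\tau$, reweighted by this integrand and normalized. It is a Markov chain absorbed at $u$, which moves along an edge $(x,y)$ with probability $e^{-\mu_x}h(y)/(d(x)h(x))$.

Let $K$ be the matrix on $V\setminus(T\cup\{u\})$ with $K(x,y)=e^{-\mu_x}/d(x)$ for edges $(x,y)$ and zero elsewhere, and let $\Gamma=\sum_{t\ge0}K^t$. The factors $h$ cancel along closed walks, which yields two facts about $\nu_{T,\mu}$.
\begin{enumerate}
\item[(F1)] From any visit to $x$, the chain follows a given closed walk at $x$ that avoids $T\cup\{u\}$ with probability equal to the product of the entries of $K$ along it. This is at most its probability under the ordinary random walk.
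\item[(F2)] Given $N_x>0$, the expectation of $N_x$ is $\Gamma(x,x)$. After each visit to $x$, the probability of never returning is $1/\Gamma(x,x)$.
\end{enumerate}

\begin{lemma}\label{lem:exchange}
Let $b(s),\mu(s)$ be nonnegative and continuous on $[0,\theta]$, and continuously differentiable with $\mu(s)$ positive on $(0,\theta)$. Suppose that for every $s\in(0,\theta)$, and every $T$ for which $\nu_{T,\mu(s)}$ is defined, the variable
\[
\Phi_s=\sum_x\bigl(-b_x'(s)\1[N_x>0]-\mu_x'(s)N_x\bigr)
\]
has nonnegative expectation under $\nu_{T,\mu(s)}$. Then $Z_v(b(0),\mu(0))\le Z_v(b(\theta),\mu(\theta))$.
\end{lemma}

\begin{proof}
By dominated convergence, $s\mapsto Z_v(b(s),\mu(s))$ is continuous on $[0,\theta]$, and on $(0,\theta)$ its derivative is
\[
\E_v\bigl[\Phi_s\,e^{-\sum_xb_x(s)\1[N_x>0]}\,e^{-\sum_x\mu_x(s)N_x}\bigr].
\]
The first exponential is the probability that the walk avoids a random set $T$ that contains each $x\ne u$ independently with probability $1-e^{-b_x(s)}$. The derivative is therefore a nonnegative combination of the expectations of $\Phi_s$ under the laws $\nu_{T,\mu(s)}$.
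\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

We again assume that the network is connected and has at least two nodes.

\medskip\noindent
\textbf{Step 1: Bounding the number of visits.}
Let $s\in(0,1]$ and $\mu_y=s/d(y)$ for all $y\ne u$. We claim that for every trap set $T$ and every $x\notin T\cup\{u\}$,
\begin{equation}\label{eq:green}
\frac{\Gamma(x,x)}{d(x)}\le\varphi_x(s):=\min\bigl\{2s^{-1/2},\ 3s^{-3/4}d(x)^{-1/2}\bigr\}.
\end{equation}
The argument is an energy estimate of a standard kind; compare \cite{log}. Put $f(y)=\Gamma(y,x)/\Gamma(x,x)$, with $f=0$ on $T\cup\{u\}$. From $\Gamma=I+K\Gamma$ and $d(y)e^{s/d(y)}\ge d(y)+s$ we obtain, for $y\notin T\cup\{u\}$,
\[
\sum_{z\sim y}f(z)\ge(d(y)+s)\Bigl(f(y)-\frac{\1[y=x]}{\Gamma(x,x)}\Bigr).
\]
Let $\mathcal E$ be the sum of $(f(y)-f(z))^2$ over undirected edges $\{y,z\}$. Multiplying by $f(y)$ and summing over $y$ gives
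\[
\mathcal E+s\|f\|_2^2\le\frac{d(x)+s}{\Gamma(x,x)}\le\frac{2d(x)}{\Gamma(x,x)}.
\]
We bound the left side from below in two ways. Along a path $x=z_0,\dots,z_j=u$, the Cauchy--Schwarz inequality gives
\[
1=\sum_{i<j}\bigl(f(z_i)^2-f(z_{i+1})^2\bigr)\le2\sqrt{\mathcal E}\,\|f\|_2\le\frac{\mathcal E+s\|f\|_2^2}{\sqrt s}.
\]
Moreover, each neighbor $z$ of $x$ contributes $(1-f(z))^2+sf(z)^2\ge s/(1+s)\ge s/2$. Hence $\Gamma(x,x)/d(x)$ is at most $2/\sqrt s$ and at most $4/(s\,d(x))$. It is then also at most the geometric mean of these two bounds, which proves \eqref{eq:green}.

\medskip\noindent
\textbf{Step 2: Exchanging charges.}
Let $\theta=q^2/16$ and $\varepsilon_x=\int_0^\theta\varphi_x(s)\,ds$. Then
\begin{equation}\label{eq:eps}
\varepsilon_x\le\min\bigl\{q,\ 6\sqrt{q/d(x)}\bigr\}.
\end{equation}
For $s\in[0,\theta]$, set $\mu_x(s)=s/d(x)$ and $b_x(s)=\ln(1/p)-\int_0^s\varphi_x$. We have $b_x(s)\ge0$ because $\ln(1/p)\ge q$. By (F2) and \eqref{eq:green}, every summand of $\Phi_s$ has nonnegative expectation. Lemma~\ref{lem:exchange} thus gives, for every $v$,
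\begin{equation}\label{eq:exchanged}
\E_v[p^R]\le\E_v\Bigl[\prod_{x:N_x>0}\bigl(pe^{\varepsilon_x}\bigr)\cdot\exp\Bigl(-\theta\sum_{t<\tau}\frac1{d(X_t)}\Bigr)\Bigr].
\end{equation}

\medskip\noindent
\textbf{Step 3: Reversing the walk.}
Let $Y_0=u,Y_1,\dots$ be the random walk from $u$, and let $\sigma$ be the time of its first return to $u$. For $1\le t<\sigma$, put
\[
y_t=\frac1{d(Y_t)}
\qquad\text{and}\qquad
W_t=\prod_{x\in\{Y_1,\dots,Y_t\}}pe^{\varepsilon_x}.
\]
Since $pe^q\le1$, the sequence $W_t$ is nonincreasing and at most $1$. Define the random variables
\[
A=\sum_{1\le t<\sigma}W_t\,y_t\,e^{-\theta(y_1+\dots+y_t)}
\qquad\text{and}\qquad
B=\sum_{1\le t<\sigma}p^t\,y_t.
\]
The probability of a walk from $v$ to $u$ is $d(u)/d(v)$ times that of its reversal. Summing over all $v\ne u$ and using \eqref{eq:exchanged}, we get
\begin{equation}\label{eq:AB}
\evw_p(u)-1\le d(u)\,\E[A]
\qquad\text{and}\qquad
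\rwd_p(u)-1=d(u)\,\E[B].
\end{equation}
On every trajectory,
\begin{equation}\label{eq:riemann}
\sum_{1\le t<\sigma}y_t\,e^{-\theta(y_1+\dots+y_t)}\le\int_0^\infty e^{-\theta z}\,dz=\frac1\theta.
\end{equation}
So $A\le16/q^2$, which proves the second inequality of the theorem.

\medskip\noindent
\textbf{Step 4: Bounding repeated visits.}
Call a time $1\le t<\sigma$ a \emph{repeat} if $Y_t\in\{Y_1,\dots,Y_{t-1}\}$, and let $F$ be the sum of $p^{t-1}$ over all repeats $t$. We claim that
\begin{equation}\label{eq:repeats}
\E[F]\le\E[B]/q.
\end{equation}
Let $Q$ be the transition matrix of the walk, restricted to $V\setminus\{u\}$. Conjugating by a diagonal matrix makes $Q$ symmetric, and its eigenvalues lie in $[-1,1]$. By the spectral theorem, for all $j\ge2$,
\[
Q^j(z,z)\le Q^2(z,z)=\frac1{d(z)}\sum_{x\sim z,\ x\ne u}\frac1{d(x)}.
\]
Therefore $\P(Y_i=Y_{i+j},\ i+j<\sigma)\le\E[y_{i+1};\ i+1<\sigma]$ for $i\ge1$ and $j\ge2$. As there are no loops, every repeat has the form $i+j$ with $Y_i=Y_{i+j}$ and $j\ge2$. Thus
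\[
\E[F]\le\sum_{i\ge1}\sum_{j\ge2}p^{i+j-1}\,\E[y_{i+1};\ i+1<\sigma]
=\frac1q\sum_{i\ge1}p^{i+1}\,\E[y_{i+1};\ i+1<\sigma]\le\frac{\E[B]}q.
\]

\medskip\noindent
\textbf{Step 5: Comparing $A$ with $B$.}
Fix a trajectory. Let $r_t$ be the number of repeats up to time $t$, and let $\eta_t=\sum_{i=1}^t\varepsilon_{Y_i}$. Then
\[
W_t\le p^{\,t-r_t}e^{\eta_t}.
\]
Put $m=\lfloor1/q\rfloor\ge1/(2q)$. Since $m-1\le p/q$ and $\ln(1/p)\le q/p$, we have $p^{-(m-1)}\le e$.

Let $\zeta$ be the first time $t<\sigma$ with $r_t=m$ or $\eta_t>1$, and let $\zeta=\infty$ if there is none. Before time $\zeta$ we have $W_t\le e^2p^t$, so these times contribute at most $e^2B$ to $A$. If $\zeta$ is finite, the remaining times contribute at most $W_\zeta/\theta$, by \eqref{eq:riemann}. We bound $W_\zeta$ in two cases.

\emph{Case 1: $r_\zeta=m$.} Then $\zeta$ is the $m$-th repeat, so $F\ge m\,p^{\zeta-1}$ and
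\[
W_\zeta=W_{\zeta-1}\le e^2p^{\zeta-1}\le2e^2qF.
\]

\emph{Case 2: $r_\zeta<m$.} Then $1<\eta_\zeta\le2$, so $W_\zeta\le e^3p^\zeta$. By \eqref{eq:eps} and the Cauchy--Schwarz inequality,
\[
1<\eta_\zeta^2\le36\Bigl(\sum_{i=1}^\zeta\sqrt{q\,y_i}\Bigr)^2
\le36\Bigl(\sum_{i=1}^\zeta q\,p^{\zeta-i}\Bigr)\Bigl(\sum_{i=1}^\zeta p^{\,i-\zeta}y_i\Bigr)\le36\,p^{-\zeta}B.
\]
Hence $W_\zeta\le36e^3B$.

On every trajectory, therefore, $A\le e^2B+(2e^2qF+36e^3B)/\theta$. Taking expectations and using \eqref{eq:repeats},
\[
\E[A]\le\Bigl(e^2+\frac{16(2e^2+36e^3)}{q^2}\Bigr)\E[B]\le\frac{12000}{q^2}\,\E[B].
\]
Together with \eqref{eq:AB}, this proves the first inequality. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:tight}}

We first record an inequality for connected reciprocal networks. The function $H(x)=\E_x[\alpha^\tau]$ satisfies $\sum_{z\sim x}(H(z)-H(x))=(1/\alpha-1)\,d(x)H(x)$ for $x\ne u$. Summing over a set $U$ that does not contain $u$ gives
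\begin{equation}\label{eq:flux}
(1-\alpha)\sum_{x\in U}d(x)H(x)\le\sum_{x\in U,\ z\notin U,\ z\sim x}\bigl(H(z)-H(x)\bigr).
\end{equation}

Choose $k=4^L$, with $L\ge1$ an integer, such that $1/(4q)<k\le1/q$. We build a tree with root $o$ out of \emph{segments}, where a segment of level $i$ is a path with $4^i$ nodes. Attach $2^L$ segments of level $0$ to $o$. For $i<L$, attach two segments of level $i+1$ to the last node of every segment of level $i$. There are fewer than $2k$ segments in total, and level $L$ contains $k^2$ nodes. Now add a clique $C$ with $k$ nodes. Join one of its nodes to $u$ and another one, $a$, to $o$.

We bound the centrality using \eqref{eq:flux} with $\alpha=p$. For $U=V\setminus\{u\}$ the right side is at most $1$, so
\[
\sum_{x\in C}H(x)\le\frac1{q(k-1)}\le6.
\]
The node $a$ has $k$ neighbors, all but one of them in $C$, so $H(a)\le7/k$. Taking $U$ to be the tree shows that its nodes contribute at most $H(a)/q\le28$. Hence $\rwd_p(u)\le1+6+28=35$.

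To bound the expected weight, let $\rho(y)$ be the effective resistance between $u$ and a tree node $y$. It equals $2+2/k$ plus the depth of $y$. A node of level $i$ has $\rho(y)\ge4^i/3$, so the sum of $1/\rho(y)$ over any segment is at most $3$. Fix a node $v$ of level $L$. Hitting probabilities are voltages, so the series law gives
\[
\P_v(\text{the walk visits } y \text{ before } u)=\frac{\rho(v\wedge y)}{\rho(y)},
\]
where $v\wedge y$ is the deepest common ancestor of $v$ and $y$. Consider the segment of level $j$ on the way from $o$ to $v$, and let $U_j$ be the set of nodes in or below it. This set consists of fewer than $2^{L-j+1}$ segments, and $\rho(v\wedge y)\le3+\sum_{j=0}^L4^j\1[y\in U_j]$. Counting $o$ and the clique separately, we obtain
\[
\E_v[R]\le(k+1)+3\cdot3\cdot2k+\sum_{j=0}^L4^j\cdot3\cdot2^{L-j+1}\le32k.
\]
Jensen's inequality and $p^{1/q}\ge1/4$ give $\E_v[p^R]\ge p^{32/q}\ge4^{-32}$. Summing over the $k^2>1/(16q^2)$ nodes of level $L$ completes the proof. \hfill\qed

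\subsection*{Proof of Theorem~\ref{thm:sandwich}}

We may assume that the network is connected and that $v\ne u$. The first lemma adapts the counting of returns behind the exploration bounds of \cite{bf,bps}. An \emph{excursion} from $x$ is the part of the walk between two consecutive visits to $x$.

\begin{lemma}\label{lem:returns}
Let $x\ne u$, and let $k\ge1$ be an integer. Let $a_m$ be the probability that the first $m$ excursions of the ordinary walk from $x$ avoid $u$ and together visit at most $k$ nodes. Then $\sum_{m\ge0}a_m\le16k^2$.
\end{lemma}

\begin{proof}
The sequence is nonincreasing, and $a_{m+m'}\le a_ma_{m'}$ because excursions are independent. It therefore suffices to show that $a_{8k^2}\le1/2$.

Suppose that $d(x)\ge2k$. While at most $k$ proxies of $x$ have been used as first steps, the next excursion starts with a new one with probability at least $1/2$. The expected number of excursions needed to use $k+1$ proxies is thus at most $2(k+1)\le4k$, and Markov's inequality gives $a_{8k}\le1/2$.

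Suppose now that $d(x)<2k$. In a finite irreducible chain with stationary law $\pi$, an excursion from $x$ visits $y\ne x$ with probability $1/(\pi(x)\kappa(x,y))$, where $\kappa$ is the expected commute time \cite[Corollary~2.8]{af}. In a balanced network, $\pi(x)=d(x)/|E|$. For an edge $(z,z')$, an excursion from $z$ visits $z'$ with probability at least $1/d(z)$, so $\kappa(z,z')\le|E|$. Since $\kappa$ is a metric, an excursion from $x$ visits any given node within undirected distance $2k$ with probability at least $1/(2k\,d(x))\ge1/(4k^2)$.

Such a node is missed by $8k^2$ excursions with probability at most $e^{-2}<1/4$. If $u$ is such a node, we are done. Otherwise a shortest undirected path from $x$ to $u$ contains $2k$ such nodes besides $x$. By Markov's inequality, at least $k$ of them are missed with probability at most $1/2$.
\end{proof}

\begin{lemma}\label{lem:time}
Let $s\in(0,1]$ and $\mu_x=s$ for all $x\ne u$. Under every law $\nu_{T,\mu}$, it holds that $\E[\tau]\le200\,s^{-2/3}\,\E[R]$.
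\end{lemma}

\begin{proof}
Put $L=\lceil1/s\rceil$ and $k=\lceil s^{-1/3}\rceil$. Cut the times $0,\dots,\tau-1$ into consecutive \emph{windows} of length $L$, the last of which may be shorter. Let $J$ be the number of pairs consisting of a window and a node visited in it.

The windows with more than $k$ distinct nodes have total length at most $LJ/k$. Suppose that $x$ is visited more than $m$ times in one of the other windows. Then its first visit in that window is followed by $m$ excursions that avoid $u$ and together visit at most $k$ nodes. By the Markov property and (F1), these excursions occur with conditional probability at most $a_m$, given the walk up to that first visit. Summing over $m$, windows and nodes, Lemma~\ref{lem:returns} yields
\begin{equation}\label{eq:windows}
\E[\tau]\le\bigl(L/k+16k^2\bigr)\,\E[J]\le66\,s^{-2/3}\,\E[J].
\end{equation}

Next, condition on $x$ being visited, and let $D_x$ be the time between its first and last visits. By (F1) and (F2), $D_x=t$ with probability $K^t(x,x)/\Gamma(x,x)$. We have $\sum_t(t+1)K^t=\Gamma^2$ and $\Gamma(y,x)\le\Gamma(x,x)$, so
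\[
\E[D_x+1\mid N_x>0]=\sum_y\frac{\Gamma(x,y)\Gamma(y,x)}{\Gamma(x,x)}
\le\sum_y\Gamma(x,y)\le\frac1{1-e^{-s}}\le1+\frac1s.
\]
The node $x$ appears in at most $2+D_x/L$ windows, and the conditional expectation of this bound is at most $3$. Thus $\E[J]\le3\,\E[R]$, and the lemma follows from \eqref{eq:windows}.
\end{proof}

Now apply Lemma~\ref{lem:exchange} on $[0,\lambda]$, with $\mu_x(s)=s$ and $b_x(s)=600(\lambda^{1/3}-s^{1/3})$. Here $\Phi_s=200\,s^{-2/3}R-\tau$, which has nonnegative expectation by Lemma~\ref{lem:time}. The conclusion of Lemma~\ref{lem:exchange} is \eqref{eq:laplace}.

Finally, take $\lambda=(q/600)^3$. Since $1-q\le e^{-q}$ and $e^{-\lambda}\le1-\lambda/2$, summing \eqref{eq:laplace} over $v$ gives $\evw_{1-q}(u)\le\rwd_{1-\lambda/2}(u)$. The lower bound is Theorem~\ref{thm:range}. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:cube}}

We use a lollipop graph, the classical example of cubic hitting time~\cite{bw}. Let $k=\lceil1/q\rceil$ and $\ell=\lceil\sqrt{q/q'}\,\rceil\le k$. Take a path $u=z_0,z_1,\dots,z_\ell$ and a clique $C$ with $k$ nodes that meets the path only in $z_\ell$. Every walk has $R\le2k\le4/q$, and $(1-q)^{1/q}\ge1/4$. Hence $\evw_{1-q}(u)\ge4^{-4}/q$.

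Apply \eqref{eq:flux} with $\alpha=1-q'$ and $U=\{z_i,\dots,z_\ell\}\cup C$. For each $i=1,\dots,\ell$ it gives
\[
q'(k-1)\sum_{x\in C}H(x)\le H(z_{i-1})-H(z_i).
\]
The right sides sum to at most $1$, and $k-1\ge1/(2q)$. There are $\ell$ nodes outside $C$, so
\[
\rwd_{1-q'}(u)\le\ell+\frac{2q}{q'\ell}\le4\sqrt{q/q'}.
\]
The ratio of the two metrics is therefore at least $4^{-5}\sqrt{q'/q^3}$. \hfill\qed

\end{document}
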